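# Sparse Sufficient Dimension Reduction without the Linearity Condition: Faithful Links and a Linear-Time Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast estimators of a sparse central subspace usually rely on the linearity and coverage conditions. We ask for which regression links both conditions can be dropped. Call a link *faithful* if no light-tailed law of the index makes the inverse regression curve constant while the response still depends on the index. Every link with a log-concave likelihood is faithful, in any structural dimension. Consider a compact class of smooth faithful links with full-rank Jacobians and bounded dimension, and any sub-Gaussian predictor whose low-dimensional marginals have bounded densities. With $s$ active variables among $p$ and $n\gtrsim s\log p$ observations, we select the structural dimension and estimate the subspace at the rate $\sqrt{s\log p/n}$, using $O(np)$ operations. The active variables are recovered under a minimum signal condition. Conversely, every unfaithful link admits sub-Gaussian predictors for which polynomials of degree $D$ cannot detect any dependence when $n\lesssim s^2/D^2$ and $p\gg s^2$.

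**Keywords:** Central subspace, dimension selection, linearity condition, low-degree polynomials.

## 1 Introduction

Sufficient dimension reduction (SDR) replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that carry all its information about a response $Y$. The sparse version of the model is

$$Y\mid X\sim K(\cdot\mid Z),\qquad Z=\beta^\top X. \tag{1}$$

Here $\beta\in\mathbb R^{p\times d}$ has orthonormal columns, and its nonzero rows form a set $\mathcal A$ of size at most $s$. We call the Markov kernel $K$ the *link*. The link and the law of $X$ are unknown. The targets are $d$, $\mathcal A$ and $\mathcal S=\mathrm{span}(\beta)$.

Zeng, Mai and Zhang (2024) estimate all three with one convex program, called SEAS, at the rate $\sqrt{s\log p/n}$. Like sliced inverse regression (SIR; Li, 1991) and its other sparse versions (Lin et al., 2019; Tan et al., 2020), SEAS estimates a subspace defined by moments. To identify that subspace with $\mathcal S$, these model-free methods assume two things. The *linearity condition* says that $E(X\mid Z)$ is linear. The *coverage condition* says that no direction is missed. Both involve the unknown $\beta$.

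This article determines when one can keep the speed and the rate of SEAS without these conditions. It makes three contributions.

First, we isolate a property of the link alone, which we call faithfulness. It says that $E(Z\mid Y)$ is constant only when $Y$ and $Z$ are independent, for every light-tailed law of $Z$. It holds for all log-concave likelihoods, including multinomial logit, multinomial probit and principal fitted component models. It also holds for monotone single-index models and for some location–scale models.

Second, we show that faithfulness suffices to recover the whole subspace. For a compact class of smooth faithful links with full-rank Jacobians, we select $d$ and attain the rate $\sqrt{s\log p/n}$ in linear time once $n\gtrsim s\log p$ (Theorem 2). The predictor must be sub-Gaussian with bounded low-dimensional densities. These densities need not be symmetric, smooth or bounded below. The tuning uses $s$ and constants of the model class, but not the particular link or predictor law.

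Third, we prove a converse. Every continuous faithful link allows the conditional law to be learned to any fixed accuracy from $O(s\log p)$ observations, under every sub-Gaussian predictor (Theorem 1). Every unfaithful link has sub-Gaussian predictors for which low-degree tests need nearly $s^2$ observations when $p\gg s^2$ (Theorem 3). To the extent that low-degree bounds reflect computational difficulty, faithfulness is therefore the exact dividing line.

Several existing methods avoid the linearity condition. Xia et al. (2002) and Ma and Zhu (2012) treat fixed $p$ through nonconvex criteria or estimating equations. For monotone single-index models, Kalai and Sastry (2009) and Gollakota et al. (2023) give efficient prediction algorithms. Dai et al. (2021) estimate a sparse index under general designs with error $\sqrt s\,n^{-1/3}$, up to logarithms, for a monotone Lipschitz link. Theorem 2 assumes more smoothness, but reaches the parametric rate with an unknown number of indices. Computational classifications of multi-index links are known for Gaussian predictors (Damian et al., 2025) and spherically symmetric ones (Latourelle-Vigeant and Misiakiewicz, 2026). Our classification concerns an unknown predictor law.

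The proofs borrow several ideas.

- Stage 1 of our estimator is a thresholded form of multicalibration boosting (Hébert-Johnson et al., 2018; Globus-Harris et al., 2023). Faithfulness is a qualitative, link-level analogue of the weak learning condition of Globus-Harris et al., which characterizes when multicalibration implies Bayes optimality.
- Our use of Jensen's inequality for log-concave likelihoods follows the omniprediction argument of Gopalan et al. (2022).
- Stage 3 combines an estimating equation of the type in Ma and Zhu (2012) with local differencing (Yatchew, 1997).
- The lower bound uses the hidden-direction construction of Diakonikolas et al. (2017). Chen et al. (2026) give related sparse lower bounds for Gaussian single-index models.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean or $\ell^2$ norm. For a matrix $A$, $A_j$ is its $j$th row, $\|A\|$ and $\|A\|_F$ are its spectral and Frobenius norms, $\|A\|_{2,1}=\sum_j|A_j|$ and $\|A\|_{2,\infty}=\max_j|A_j|$. Let $P=\beta\beta^\top$ and $Q=I-P$. If $B\in\mathbb R^{p\times d}$ has orthonormal columns, put $\mathcal D(B)=\|P-BB^\top\|_F/\sqrt{2d}$. Expanding in principal angles gives

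$$\mathcal D(B)=\|QB\|_F/\sqrt d,\qquad \min_{O\text{ orthogonal}}\|B-\beta O\|_F\le\sqrt2\,\|QB\|_F. \tag{2}$$

The constants $c,C$ may change between lines and never depend on $n,p,s$. We assume $d\ge1$ and $\log n\le p$. The response is real valued, with categories coded as integers.

## 2 Method

### 2.1 Review of SEAS

SEAS minimizes $\tfrac12\mathrm{tr}(B^\top\widehat\Sigma B)-\mathrm{tr}(B^\top\widehat U)$ plus a group Lasso penalty and a nuclear norm penalty. Here $\Sigma=\mathrm{Cov}(X)$, and $U$ collects covariances between $X$ and functions of $Y$. The population target is $\mathrm{span}(\Sigma^{-1}U)$.

This target can be wrong even for logistic regression, an instance of nonlinear confounding (Li, 1997). Start from a standard normal $X$, and let $Y$ follow a logistic model in $X_1$. Add to $X_2$ a bounded centered function of $X_1$ that is uncorrelated with $X_1$ but correlated with $Y$. Then $\Sigma$ is diagonal, and $\Sigma^{-1}U$ loads on the irrelevant variable $X_2$.

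We use only the simplest instance of the SEAS program,

$$\mathcal T_\lambda(A)=\operatorname*{argmin}_B\ \tfrac12\|B\|_F^2-\mathrm{tr}(B^\top A)+\lambda\|B\|_{2,1},$$

whose rows are $(1-\lambda/|A_j|)_+A_j$. We apply it repeatedly, to moments that depend on the current fit.

### 2.2 Faithful links

**Definition.** Let $\mu$ be a law on $\mathbb R^d$ with $\int e^{a|z|^2}d\mu<\infty$ for some $a>0$. Draw $Z\sim\mu$ and $Y\sim K(\cdot\mid Z)$. The law $\mu$ is *blind* for $K$ if $E(Z\mid Y)=EZ$ almost surely, although $Y$ and $Z$ are dependent. The link $K$ is *faithful* if it has no blind law.

Fix a dense sequence $t_1,t_2,\dots$ in $\mathbb R$ and define

$$f(y)=\big(2^{-i}1\{y\le t_i\}\big)_{i\ge1},\qquad G(z)=\int f(y)\,K(dy\mid z),\qquad q^\star(x)=G(\beta^\top x).$$

These maps take values in the compact set $\mathcal C=\prod_i[0,2^{-i}]\subset\ell^2$, whose diameter is less than one. The vector $G(z)$ determines $K(\cdot\mid z)$. Thus $K$ is faithful exactly when, for every $\mu$ as above,

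$$\mathrm{Cov}_\mu\{Z,G(Z)\}=0\quad\Longrightarrow\quad G(Z)\text{ is almost surely constant}. \tag{3}$$

If $K$ is faithful, so is $z\mapsto K(\cdot\mid m+Az)$ for every affine map, since the image of a blind law would be blind.

**Lemma 1.** *(i) If $K$ is faithful, the level sets of $G$ are convex. In particular, $G$ is one-to-one if its Jacobian has rank $d$ everywhere. (ii) If $G$ is continuous and one-to-one and $X$ has a density, then $\mathcal S$ is the central subspace.*

## 3 Estimation procedure

Split the sample into four equal parts. Stages 1 and 2 use one part each, and Stage 3 uses two. Every iteration reads a fresh batch, whose average is denoted by $\widehat E$. Within each of Stages 1 and 2 the batches have equal size. A batch of nominal size $m$ uses the threshold $\lambda=C_\lambda\sqrt{\log p/m}$, with a separate constant $C_\lambda$ for each stage.

### 3.1 Slicing on fitted values

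Fix an integer $H$. Let $f^H$, $G^H$ and $\mathcal C^H$ keep the first $H$ coordinates and set the others to zero. Cut each side of $\mathcal C^H$ into $H$ equal parts. This gives $N=H^H$ cells of diameter at most $1/H$.

Write $\tilde x=(1,x^\top)^\top$, and let $\kappa$ be the sub-Gaussian constant in (A1) below. Start from $q_0=0$. For each cell $E$ compute

$$B_{t,E}=\mathcal T_\lambda\Big(\widehat E\big[\tilde X\{f^H(Y)-q_t(X)\}^\top1\{q_t(X)\in E\}\big]\Big),$$

and put

$$q_{t+1}(x)=\mathrm{Proj}_{\mathcal C^H}\{q_t(x)+\kappa^{-2}B_{t,E}^\top\tilde x\}\quad\text{when }q_t(x)\in E. \tag{4}$$

The output is $\widehat q=q_{T_1}$, where $T_1=H^2N$.

### 3.2 Subspace estimation and dimension selection

When $G$ is one-to-one, $u^\top X$ is a function of $q^\star(X)$ for every $u\in\mathcal S$. We therefore look for the linear combinations of $X$ that the fitted values predict almost without error.

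Let $\phi_r$ list the monomials of degree at most $r$ in the first $r$ coordinates of $\mathcal C$. For $q:\mathbb R^p\to\mathcal C$, evaluate $\phi_r$ at $q(X)$ and define

$$U_r(q)=E(X\phi_r^\top),\qquad \Phi_r(q)=E(\phi_r\phi_r^\top)+r^{-1}I,\qquad \Gamma_r(q)=E(XX^\top)-U_r\Phi_r^{-1}U_r^\top.$$

Hats denote batch versions at $q=\widehat q$. For integers $r_0,r,T_2$, iterate

$$B_0=\mathcal T_\lambda(\widehat U_{r_0}),\qquad B_{t+1}=\mathcal T_\lambda(B_t-\kappa^{-2}\widehat\Gamma_rB_t). \tag{5}$$

Let $\widehat d$ be the number of singular values of $B_{T_2}$ that exceed a constant $\sigma/2$. Let $\bar\beta$ hold the corresponding left singular vectors.

### 3.3 Refinement

This stage uses $\widehat d$ in place of $d$, a truncation level $H'$, and the smoothness order $\alpha$ in (A4) below.

We first estimate the Jacobian of the link. Partition $\Omega=[-R,R]^d$ into coarse cubes of side $b$, where $R$ and $1/b$ are integers. Keep a cube if it contains at least a fraction $\theta b^d$ of the points $\bar\beta^\top X_i$, where $\theta=0.01(2R)^{-d}$. Let $\Omega_1$ be the union of the kept cubes. On each kept cube, let $\widehat J\in\mathbb R^{H'\times d}$ be the least squares slope, with intercept, of $f^{H'}(Y)$ on $\bar\beta^\top X$.

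Let $k_0$ be the dimension of the space of polynomials of degree less than $\alpha$ on $\mathbb R^d$. Put $k=4k_0$ and $\Lambda=20k(2R)^d$. One step from $B\in\mathbb R^{p\times d}$, with nominal batch size $m$, proceeds as follows.

1. Subdivide the kept cubes into fine cubes $\omega$ of a common side $h$, with $\Lambda/m\le h^d\le2^d\Lambda/m$.
2. Read a Poisson$(m)$ number of fresh observations, and set $T_i=B^\top X_i$.
3. In each fine cube that contains at least $k$ of the $T_i$, form a block from the first $k$. Let $\mathbb X_\omega$ and $\mathbb F_\omega$ have rows $X_i^\top$ and $f^{H'}(Y_i)^\top$. Let $\Pi_\omega$ be the $k\times k$ residual projection for regression on polynomials in $T_i$ of degree less than $\alpha$.
4. With a step size $\eta$, update

$$B^+=\mathcal T_\lambda(B+\eta\widehat S),\qquad \widehat S=\frac1m\sum_\omega\mathbb X_\omega^\top\Pi_\omega\mathbb F_\omega\widehat J_\omega. \tag{6}$$

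Here $\widehat J_\omega$ is the value of $\widehat J$ on $\omega$, and cubes without a block contribute zero.

> **Algorithm 1**
>
> 1. Compute $\widehat q$ by (4).
> 2. Compute $\widehat d$ and $\bar\beta$ by (5).
> 3. Compute $\widehat J$. Starting from $\bar\beta$, apply (6) with $m_t=C_2(1+a)^ts\log p$ for $t=0,1,\dots$, as long as $\sum_tm_t\le n/8$. Here $C_2$ and $a$ are tuning constants.
> 4. Orthonormalize the last iterate to obtain $\widehat\beta$. Set $\widehat{\mathcal A}=\{j:|\widehat\beta_j|>\tau\}$, where $\tau=C_3\sqrt{s\log p/n}$.

No $p\times p$ matrix needs to be formed. For fixed tuning constants the cost is $O(np)$ operations, where a matrix factorization of bounded size counts as $O(1)$.

## 4 Theory

### 4.1 General results

A *compact class* $\mathcal K$ is a finite union of families of links. Within each family the dimension is fixed, the maps $G$ are continuous, and they form a compact set under uniform convergence on compact subsets of $\mathbb R^d$. Different families may have different dimensions, so $d$ is bounded but unknown. We use the following assumptions.

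**(A1)** $EX=0$ and $E\exp(u^\top X)\le\exp(\kappa^2|u|^2/2)$ for all $u$, where $\kappa\ge1$.

**(A2)** For some $\gamma>0$, $\mathrm{Cov}(Z)\succeq\gamma I$, and $E\,\mathrm{Var}(v^\top X\mid Z)\ge\gamma|v|^2$ for all $v\perp\mathcal S$.

**(A3)** Whenever $W$ has at most $d+1$ orthonormal columns, $W^\top X$ has a density bounded by $M$.

**(A4)** For an integer $\alpha\ge\max(2,d/2)$, the map $G$ and its partial derivatives of order at most $\alpha-1$ are $L$-Lipschitz. The Jacobian $\nabla G(z)$ has rank $d$ at every $z$.

Assumption (A2) is an identifiability condition, and it follows from (A1) and (A3) by Lemma 6. Assumption (A3) holds for log-concave laws with covariance bounded below. It also holds for every mixture of normal laws whose component covariances are bounded below.

**Theorem 1.** *Let $\mathcal K$ be a compact class of faithful links, and let $\epsilon\in(0,1)$. Assume (1) with $K\in\mathcal K$, and (A1). There are tuning constants and constants $C_1,C$ such that, if $n\ge C_1s\log p$, the following hold with probability at least $1-C/p$.*

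*(i) $\|\widehat q-q^\star\|_{L^2(X)}\le\epsilon$.*

*(ii) If every $G$ in the class is one-to-one and (A2) holds, then $\widehat d=d$ and $\min_O\|\bar\beta-\beta O\|_F\le\epsilon$.*

*The constants depend only on $\mathcal K,\kappa,\epsilon$ and, in (ii), on $\gamma$.*

The next theorem is the main result.

**Theorem 2.** *Let $\mathcal K$ be a compact class of faithful links that satisfy (A4). Assume (1) with $K\in\mathcal K$, (A1) and (A3). There are tuning constants and constants $C_1,C$, depending only on $\mathcal K,\kappa,M,\alpha,L$, such that if $n\ge C_1s\log p$, then with probability at least $1-C/p$:*

*(i) $\widehat d=d$;*

*(ii) $\mathcal D(\widehat\beta)\le C\sqrt{s\log p/n}$;*

*(iii) $\{j:|\beta_j|>2\tau\}\subseteq\widehat{\mathcal A}\subseteq\mathcal A$.*

Part (iii) gives exact variable selection when every active row exceeds $2C_3\sqrt{s\log p/n}$. This is the order of signal required in Corollary 2 of Zeng et al. (2024). The rate in (ii) cannot be improved in general, even when the link and the predictor law are known.

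**Proposition 1.** *Suppose that $X\sim N(0,I_p)$ and $\mathrm{KL}\{K(\cdot\mid z),K(\cdot\mid z')\}\le L|z-z'|^2$. Let $2d\le s\le p^{c_0}$ for a fixed $c_0<1$, let $p$ be large, and let $n\ge s\log p$. Then every estimator satisfies $\mathcal D(\widehat\beta)\ge c\sqrt{s\log p/n}$ with probability at least $1/2$ for some $\beta$ in (1).*

### 4.2 A converse

A *statistic of degree $D$* is a polynomial of degree at most $D$ in $X_1,\dots,X_n$ whose coefficients are arbitrary square-integrable functions of $Y_1,\dots,Y_n$.

Let $\mu$ be blind for $K$. Take coordinates on the affine hull of its support, with the origin at its mean. Then $EZ=0$, $\mathrm{Cov}(Z)\succ0$ and $d\ge1$. This amounts to an affine substitution in the link. Such substitutions preserve faithfulness, so Theorem 1 covers them whenever it covers $K$.

**Theorem 3.** *Let $K$ be unfaithful, with a blind law $\mu$ normalized as above. Let $s\ge d$ and $p\ge2s^2$. There are laws $\mathbb P_\beta$ satisfying (1), (A1) and (A2), with constants depending only on $\mu$, and a prior on $\beta$, with the following property.*

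*Let $E_1$ refer to $n$ observations from $\mathbb P_\beta$, with $\beta$ drawn from the prior. Let $E_0$ refer to observations in which $Y$ has the same law but is independent of $X\sim N(0,I_p)$. If $n\le c_\mu s^2/D^2$, then every statistic $\Psi$ of degree $D$ satisfies*

$$(E_1\Psi-E_0\Psi)^2\le\frac{s^2}{p}\,\mathrm{Var}_0(\Psi).$$

*If $\mu$ is bounded by a multiple of $N(0,I_d)$, the laws $\mathbb P_\beta$ also satisfy (A3).*

For example, take $p=s^3$ and $D=\log^2p$. Then no such statistic separates the two hypotheses when $n\le cs^2/\log^4s$.

An estimator with the guarantee of Theorem 1(i), for small $\epsilon$, would distinguish them. On held-out data it would predict $f(Y)$ better than every constant by a fixed margin, which is impossible under independence. For continuous $G$, least squares over a fixed-precision net of sparse matrices $\beta$ does attain that guarantee from $O(s\log p)$ observations, by Hoeffding's inequality. The obstruction is therefore computational. Theorem 3 is unconditional for polynomials, but it is only evidence about general algorithms (Kunisky et al., 2019).

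### 4.3 Specific models

**Proposition 2.** *The following links are faithful.*

*(a) $K$ has a density $\ell(y\mid z)$ that is log-concave in $z$ for every $y$.*

*(b) $d=1$, and $\Pr(Y\le t\mid z)$ is monotone in $z$ for every $t$.*

*(c) $Y=g_1(z_1)+g_2(z_1,z_2)\varepsilon$, where $g_1$ is strictly increasing and $g_2>0$ is strictly increasing in $z_2$. Both functions grow at most exponentially, and $\varepsilon$ is independent of the index, centered and nondegenerate.*

*Now suppose that $K(\cdot\mid z)=K_0\{\cdot\mid g(z)\}$, where $g:\mathbb R^d\to\mathbb R$ is continuous and $u\mapsto K_0(\cdot\mid u)$ is one-to-one.*

*(d) If $K$ is faithful, then $g$ is a monotone function of one linear form.*

*(e) If $g$ is $C^1$ and some level set contains $d+1$ affinely independent noncritical points, then $K$ has a blind law with bounded density and compact support.*

Part (a) covers exponential families whose natural parameter is affine in $z$. This includes the conditional law of $Y$ in the principal fitted component model (Cook and Forzani, 2008). By Prékopa's theorem, it also covers choice models with affine utilities and any log-concave joint error density.

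**Corollary 1.** *Fix a number of response categories, a bound on $d$, the constants in (A4), and a positive function $\varsigma$. Let $\mathcal K$ contain all links that satisfy (A4), have log-concave class probabilities, and have smallest singular value of $\nabla G(z)$ at least $\varsigma(|z|)$. Under (A1) and (A3), one tuning of Algorithm 1 attains the conclusions of Theorem 2 throughout $\mathcal K$.*

By (b) and (d), an additive error model $Y=g(Z)+\varepsilon$ with continuous $g$ is faithful exactly when it is a monotone single-index model. Among the simulation models of Zeng et al. (2024), (M1), (M2) and (M4) have faithful links. Their third link, $Y=z_1\exp(z_2+\varepsilon/2)$, falls under (e). So the robustness to a non-elliptical predictor that they observe for this link does not extend to all predictors.

Faithfulness does not follow from the other hypotheses of Theorem 2. Take four categories, and let three of the class probabilities equal $1/4$ plus small multiples of

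$$e^{-z^2/2},\qquad z(z^2-3/2)e^{-z^2/2},\qquad z(z^4-15/4)e^{-z^2/2}.$$

This link satisfies (A4). Each of the three functions is orthogonal to $z$ under $N(0,1)$, so that law is blind and Theorem 3 applies with (A3).

## 5 Discussion

For regular faithful links, the linearity and coverage conditions can be removed with no loss in the order of the error and with linear running time. For unfaithful links, Theorem 3 indicates that some further restriction on the predictor is needed to work efficiently with $O(s\log p)$ observations.

The results have three limitations. Several constants come from compactness and may be very large, so Algorithm 1 establishes feasibility and has not been studied numerically. The structural dimension is bounded. The tuning depends on the class of links and on an upper bound $s$. Explicit constants for log-concave likelihoods and data-driven tuning remain open.

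## Appendix: Proofs

At each iteration we condition on all earlier batches, so the current iterate is fixed.

### A. Two tools

**Lemma 2.** *Suppose that $\|\widehat A-A\|_{2,\infty}\le\lambda$, and let $B=\mathcal T_\lambda(\widehat A)$. Then:*

*(a) $\langle B,A\rangle\ge\|B\|_F^2$;*

*(b) $|B_j|\le|A_j|$ and $|B_j-A_j|\le2\lambda$ for every $j$;*

*(c) $\|P(B-A)\|_F\le2\lambda\sqrt s$, and $\|B-A^\circ\|_F\le\|A-A^\circ\|_F+2\lambda\sqrt s$ whenever the rows of $A^\circ$ vanish outside $\mathcal A$.*

*Proof.* We have $\langle B_j,\widehat A_j\rangle=|B_j|^2+\lambda|B_j|$, which gives (a). Part (b) follows from $|B_j|=(|\widehat A_j|-\lambda)_+$ and $|B_j-\widehat A_j|\le\lambda$. For (c), note that $P$ acts only on the rows in $\mathcal A$, and that (b) gives $|B_j-A_j^\circ|\le|A_j-A^\circ_j|+2\lambda1\{j\in\mathcal A\}$. ∎

We also use the following consequence of Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). Let $V_i$ be finitely many independent variables with $\sum_iE|V_i|^j\le m\,j!\,c_1^j$ for all $j\ge2$. If $m\ge3\log p$, then

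$$\Pr\Big\{\Big|\frac1m\sum_i(V_i-EV_i)\Big|>6c_1\sqrt{\log p/m}\Big\}\le2p^{-3}. \tag{7}$$

Under (A1), this applies to averages of a bounded variable times at most two linear forms in $X$ of bounded norm.

### B. Proof of Theorem 1(i)

Write $\tilde Z=(1,Z^\top)^\top$.

**Lemma 3.** *For every $\epsilon>0$ there is $\delta>0$ with the following property. Let $G$ belong to the class, let $Z$ satisfy (A1) in $\mathbb R^d$, and let $V$ be any $\mathcal C$-valued variable on the same probability space. Suppose that*

$$\big\|E[\varphi(V)\,\tilde Z\{G(Z)-V\}^\top]\big\|_F\le\delta$$

*for every 1-Lipschitz $\varphi:\mathcal C\to[-1,1]$. Then $E|G(Z)-V|^2\le\epsilon^2$.*

*Proof.* Otherwise there are counterexamples $(G_j,Z_j,V_j)$ with $\delta_j\to0$. Along a subsequence, the dimension is fixed, $G_j$ converges locally uniformly to some $G$ in the class, and $(Z_j,V_j)$ converges in law to some $(Z,V)$. By Skorokhod's theorem we may take this convergence to be almost sure.

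The $Z_j$ are uniformly sub-Gaussian. Hence $Ee^{a|Z|^2}<\infty$ for some $a>0$, and the expectations in the statement pass to the limit. We obtain

$$E|G(Z)-V|^2\ge\epsilon^2,\qquad E[\tilde Z\{G(Z)-V\}^\top\mid V]=0.$$

For almost every $v$, the conditional law of $Z$ given $V=v$ has a finite square-exponential moment. Under this law, $EG(Z)=v$ and $\mathrm{Cov}\{Z,G(Z)\}=0$. By (3), $G(Z)=V$ almost surely, which is a contradiction. ∎

Let $U_{t,E}$ be the expectation of the matrix that is thresholded to give $B_{t,E}$. By (7), with probability at least $1-C/p$, Lemma 2 applies for all $t$ and $E$.

Put $\mathcal R_t=E|q_t(X)-G^H(Z)|^2\le1$. Projection onto $\mathcal C^H$ does not increase the distance to $G^H(Z)$, and $E\tilde X\tilde X^\top\preceq\kappa^2I$. Thus Lemma 2(a) gives

$$\mathcal R_{t+1}\le\mathcal R_t-2\kappa^{-2}\sum_E\langle B_{t,E},U_{t,E}\rangle+\kappa^{-2}\sum_E\|B_{t,E}\|_F^2\le\mathcal R_t-\kappa^{-2}\sum_E\|B_{t,E}\|_F^2.$$

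So $\mathcal R_t$ is nonincreasing, and some $t<T_1$ satisfies $\sum_E\|B_{t,E}\|_F\le\kappa\sqrt{N/T_1}=\kappa/H$.

For this $t$, set $V=q_t(X)$. Apply Lemma 2(b) to the intercept row and the rows in $\mathcal A$. For large $C_1$,

$$\sum_E\big\|E[\tilde Z\{G^H(Z)-V\}^\top1\{V\in E\}]\big\|_F\le\kappa/H+2N\lambda\sqrt{s+1}\le2\kappa/H.$$

A 1-Lipschitz function varies by at most $1/H$ on a cell, and $|G-G^H|\le1/H$. Hence the norm in Lemma 3 is at most $(2\kappa+2E|\tilde Z|)/H$.

Choose $H\ge4/\epsilon$ so large that Lemma 3 applies with accuracy $\epsilon/2$. Then

$$\|\widehat q-q^\star\|_{L^2}\le\mathcal R_t^{1/2}+1/H\le\epsilon/2+2/H\le\epsilon.\qquad∎$$

### C. Proof of Theorem 1(ii)

The matrix $\Gamma_r$ is a ridge regression residual:

$$u^\top\Gamma_r(q)u=\min_w\ E\{u^\top X-w^\top\phi_r(q(X))\}^2+|w|^2/r. \tag{8}$$

In particular, $0\preceq\Gamma_r(q)\preceq\kappa^2I$. By (A2), $Q\Gamma_r(q^\star)Q\succeq\gamma Q$.

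The map $\phi_r$ is bounded and Lipschitz, and $\|\Phi_r^{-1}\|\le r$. Also $\|E(X\xi^\top)\|_F\le\kappa(E|\xi|^2)^{1/2}$ for any random vector $\xi$. Therefore

$$\|\Gamma_r(\widehat q)-\Gamma_r(q^\star)\|\le C_r\|\widehat q-q^\star\|_{L^2}. \tag{9}$$

**Lemma 4.** *As $r\to\infty$, $\|P\Gamma_r(q^\star)P\|\to0$ uniformly over the class and over predictors satisfying (A1).*

*Proof.* Fix $\epsilon\in(0,1)$. Choose $R$ so that $E(|Z|+R+1)^21\{|Z|>R\}\le\epsilon^2$ under (A1).

Each $G$ is a homeomorphism from the closed ball of radius $R$ onto its image. By Tietze's theorem, its inverse extends to a continuous map from $\mathcal C$ into that ball. By the Stone–Weierstrass theorem, this extension is uniformly within $\epsilon/2$ of a polynomial map $\psi$ in finitely many coordinates.

For all $G'$ in a neighborhood of $G$, we then have $|\psi(G'(z))-z|\le\epsilon$ on the ball. Since $|\psi|\le R+1$, it follows that $E|Z-\psi(G'(Z))|^2\le2\epsilon^2$. Finitely many such neighborhoods cover the class. Inserting the corresponding polynomials into (8) gives $\|P\Gamma_r(q^\star)P\|\le3\epsilon^2$ for all large $r$. ∎

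We now choose the constants in order.

1. Choose $r_0$ with $\|P\Gamma_{r_0}(q^\star)P\|\le\gamma/4$. Put $\sigma^2=\gamma/(2r_0)$ and $\bar u=\kappa(\dim\phi_{r_0})^{1/2}$.
2. With $\varrho=1-\gamma/(2\kappa^2)$, choose $T_2$ so that $\varrho^{T_2}\bar u\le\epsilon\sigma/24$.
3. Choose $\epsilon_2>0$ with $2T_2\epsilon_2\bar u\le\epsilon\sigma/24$, and then $r$ with $\|P\Gamma_r(q^\star)P\|\le\epsilon_2^2/2$.
4. Run Stage 1 accurately enough that (9) is at most $\min(\epsilon_2^2/2,\gamma/4)$ for both $r_0$ and $r$.

Write $U=U_{r_0}(\widehat q)$ and $\Gamma=\Gamma_r(\widehat q)$. Then $\|U\|_F\le\bar u$, and

$$r_0\,\beta^\top UU^\top\beta\succeq\mathrm{Cov}(Z)-\beta^\top\Gamma_{r_0}(\widehat q)\beta\succeq(\gamma/2)I.$$

So $PU$ has rank $d$, and its nonzero singular values are at least $\sigma$. We also have $Q\Gamma Q\succeq(\gamma/2)Q$ and $\|\Gamma P\|\le\|\Gamma^{1/2}\|\,\|\Gamma^{1/2}P\|\le\kappa\epsilon_2$.

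Suppose that $\|B_t\|_F\le\bar u$. Apply (7) to the entries of $\widehat E(XX^\top)B_t$, $\widehat U_r$, $\widehat U_r^\top B_t$ and $\widehat\Phi_r$. Since $\|\widehat\Phi_r^{-1}\|\le r$, we get $\|(\widehat\Gamma_r-\Gamma)B_t\|_{2,\infty}\le\lambda$ for large $C_\lambda$, except with probability $C/p$.

Lemma 2 therefore applies with $A_t=(I-\kappa^{-2}\Gamma)B_t$, and it applies to $B_0$ with $A=U$. Part (b) gives $\|B_0\|_F\le\bar u$ and $\|B_{t+1}\|_F\le\|A_t\|_F\le\bar u$, so the induction continues. Part (c), with $A^\circ=PA_t$, gives

$$\|P(B_{t+1}-B_t)\|_F\le\epsilon_2\bar u+2\lambda\sqrt s,\qquad \|QB_{t+1}\|_F\le\varrho\|QB_t\|_F+\epsilon_2\bar u+2\lambda\sqrt s.$$

For large $C_1$, it follows that

$$\|B_{T_2}-PU\|_F\le\varrho^{T_2}\bar u+2T_2\epsilon_2\bar u+(4T_2+2)\lambda\sqrt s\le\epsilon\sigma/8.$$

Weyl's inequality gives $\widehat d=d$. Finally, $\|Q\bar\beta\|_F\le(2/\sigma)\|QB_{T_2}\|_F\le\epsilon/4$, and (2) completes the proof. ∎

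### D. Proof of Theorem 2

Choose an integer $R$ such that $\Pr(B^\top X\notin\Omega)\le0.01$ whenever $B$ has $d$ columns and $\|B\|\le2$.

**Lemma 5.** *There are $H'$ and $\sigma_0>0$ such that, throughout the class, all $d$ singular values of $\nabla G^{H'}(z)$ are at least $2\sigma_0$ for $|z|\le R\sqrt d$.*

*Proof.* By (A4), difference quotients approximate $\nabla G$ uniformly. Hence $(G,z)\mapsto\nabla G(z)$ is continuous on a compact set. The subsets on which $\nabla G^{H'}(z)$ has rank $d$ are open, increase with $H'$, and cover that set. One of them is therefore the whole set, and compactness gives $\sigma_0$. ∎

**Lemma 6.** *Under (A1) and (A3) there is $\gamma_0>0$ with the following property. If $B\in\mathbb R^{p\times d}$ has rank $d$ and $v$ is at distance at least $1/2$ from $\mathrm{span}(B)$, then*

$$\Pr\{\mathrm{Var}(v^\top X\mid B^\top X)\ge\gamma_0\}\ge0.9.$$

*Moreover, (A2) holds.*

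*Proof.* At the cost of a factor of four in $\gamma_0$, we may assume that $(B,v)$ has orthonormal columns. Let $\pi$ be the probability that the conditional variance is below $\gamma_0$. Chebyshev's inequality and (A3) give

$$\tfrac34\pi\le\Pr\{|v^\top X-E(v^\top X\mid B^\top X)|\le2\sqrt{\gamma_0}\}\le0.01+4M(2R)^d\sqrt{\gamma_0}.$$

Thus $\pi\le0.1$ for small $\gamma_0$. Taking $B=\beta$ gives the second half of (A2). The first half holds because a variable with density at most $M$ has variance at least $1/(12M^2)$. ∎

By Lemmas 1 and 6, Theorem 1(ii) applies. So we may assume that $\widehat d=d$ and, after rotating $\beta$ and the argument of the link, that $\|\bar\beta-\beta\|_F\le\delta$. The constant $\delta$ can be as small as we wish. Write $g$ for the rotated $G^{H'}$.

We will choose $b$ first, then a radius $\delta'$, and then $\delta\le\delta'$. In Lemmas 7 and 8, the constants $c,C$ in the error bounds do not depend on these three choices.

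**Lemma 7.** *Fix $b\le1$. For small $\delta'$ and large $C_1$, the following hold with probability $1-O(1/p)$:*

*(a) $\|\widehat J-\nabla g\|\le Cb$ on $\Omega_1$;*

*(b) $\Pr(B^\top X\in\Omega_1)\ge0.9$ whenever $\|B-\beta\|_F\le\delta'$.*

*Proof.* Let $T=\bar\beta^\top X$. By (7), each kept cube has probability at least $\theta b^d/2$, and each discarded cube has probability at most $2\theta b^d$. Hence $\Pr(T\in\Omega_1)\ge0.97$.

By (A3), $T$ lies within $\sqrt{\delta'}$ of a grid hyperplane with probability at most $C\sqrt{\delta'}/b$. Also $\Pr\{|B^\top X-T|>\sqrt{\delta'}\}\le C\delta'$. This proves (b).

Condition on $T$ lying in a kept cube with center $z_0$. Every unit projection of $T$ then has density at most $C/b$, so the conditional covariance of $T$ is at least $cb^2I$. Moreover,

$$g(Z)=g(z_0)+\nabla g(z_0)(T-z_0)+\rho,\qquad|\rho|\le C(b^2+|Z-T|).$$

The conditional $L^2$ norm of $\rho$ is at most $C(b^2+\delta'b^{-d/2})$. If $\delta'\le b^{2+d/2}$, the population slope is therefore within $Cb$ of $\nabla g$ throughout the cube. The sample slope is a function of finitely many averages of bounded variables. By (7), it is within $b$ of the population slope when $C_1$ is large. ∎

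**Lemma 8.** *There are $\eta>0$ and $a\in(0,1)$ such that the following holds for small $b$ and $\delta'$, on the event of Lemma 7. If $\|B-\beta\|_F\le\delta'$ and $m\ge\max(3\log p,\Lambda b^{-d})$, then with probability at least $1-Cp^{-2}$,*

$$\|B^+-PB\|_F\le(1-a)\|QB\|_F+C\sqrt{s\log p/m}.$$

*Proof.* The blocks form a subset of a Poisson sample. Hence, for any nonnegative function $\xi$,

$$E\sum_\omega\sum_{i\in\text{block }\omega}\xi(X_i)\le m\,E\xi(X). \tag{10}$$

*Step 1: fluctuation.* By Poissonization, the summands of $\widehat S$ are independent. An entry in row $j$ of a summand is at most $C\sum_{i\in\text{block}}|X_{ij}|$ in absolute value, and a block has $k$ points. So (10) verifies the moment condition in (7). For large $C_\lambda$, we obtain $\eta\|\widehat S-E\widehat S\|_{2,\infty}\le\lambda$ with the stated probability.

*Step 2: expectation.* Put $\Delta=PB-B=-QB$, $e=\|\Delta\|_F\le\delta'$ and $W=B^\top\beta$. Then $\|W-I\|\le\delta'$ and $WZ_i=T_i+\Delta^\top X_i$.

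The map $g_B(t)=g(W^{-1}t)$ satisfies the smoothness bounds of (A4) up to constants. Its Jacobian is within $C\delta'$ of $\nabla g$ on $\Omega$. Let $g_\omega$ be its Taylor polynomial of degree $\alpha-1$ at the center of $\omega$. For $T_i\in\omega$ and $\delta'\le b$,

$$E\{f^{H'}(Y_i)\mid X_i\}=g_B(T_i+\Delta^\top X_i)=g_\omega(T_i)+\widehat J_\omega\Delta^\top X_i+\rho_i,$$

where $|\rho_i|\le C(h^\alpha+b|\Delta^\top X_i|+|\Delta^\top X_i|^2)$.

The blocks depend only on the predictors, and $\Pi_\omega$ annihilates the polynomial term. Hence $E\widehat S=\mathcal L\Delta+\mathrm{Rem}$, where

$$\mathcal LA=\frac1mE\sum_\omega\mathbb X_\omega^\top\Pi_\omega\mathbb X_\omega A\widehat J_\omega^\top\widehat J_\omega.$$

Pair $\mathrm{Rem}$ with a matrix of unit Frobenius norm, and apply the Cauchy–Schwarz inequality, (10) and (A1). This gives $\|\mathrm{Rem}\|_F\le C(h^\alpha+be+e^2)$. The operator $\mathcal L$ is self-adjoint, and by (10),

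$$0\le\langle A,\mathcal LA\rangle=\frac1mE\sum_\omega\|\Pi_\omega\mathbb X_\omega A\widehat J_\omega^\top\|_F^2\le C_4\|A\|_F^2.$$

Set $\eta=1/C_4$.

*Step 3: curvature.* We claim that $\langle\Delta,\mathcal L\Delta\rangle\ge c_4e^2$ for a constant $c_4\in(0,C_4]$. Assume $e>0$, and let $v$ be the longest column of $\Delta$, scaled to unit length. For small $b$, the singular values of $\widehat J_\omega$ are at least $\sigma_0$. Thus

$$\|\Pi_\omega\mathbb X_\omega\Delta\widehat J_\omega^\top\|_F^2\ge(\sigma_0^2e^2/d)\,|\Pi_\omega\mathbb X_\omega v|^2.$$

Since $v\perp\mathcal S$, Lemma 6 applies to $B$ and $v$ when $\delta'$ is small. Write $T=B^\top X$ and $\Omega_2=\{t:\mathrm{Var}(v^\top X\mid T=t)\ge\gamma_0\}$. Given all the $T_i$, the $X_i$ are independent. The numbers $1-(\Pi_\omega)_{ii}$ are nonnegative and sum to at most $k_0$. Therefore, in each block,

$$E\big\{|\Pi_\omega\mathbb X_\omega v|^2\mid(T_i)\big\}\ge\sum_i(\Pi_\omega)_{ii}\mathrm{Var}(v^\top X_i\mid T_i)\ge\gamma_0\big(\#\{i:T_i\in\Omega_2\}-k_0\big)_+.$$

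Let $\pi_\omega=\Pr(T\in\omega)$, and call $\omega$ *heavy* if $m\pi_\omega\ge2k$. The other fine cubes have total probability at most $2k(2R)^d/\Lambda=0.1$. By Lemmas 6 and 7, $T$ lies both in $\Omega_2$ and in a heavy cube with probability at least $0.7$.

The density of $T$ is at most $2^dM$, so $m\pi_\omega\le C_5:=4^dM\Lambda$. By Chebyshev's inequality, a heavy cube has a block with probability at least $1/2\ge m\pi_\omega/(2C_5)$. Given that the block exists, its points are independent draws from the conditional law on $\omega$. Hence

$$\frac1mE\sum_\omega|\Pi_\omega\mathbb X_\omega v|^2\ge\frac{\gamma_0}{2C_5}\sum_{\omega\text{ heavy}}\pi_\omega\{k\Pr(T\in\Omega_2\mid T\in\omega)-k_0\}\ge\frac{\gamma_0(0.7k-k_0)}{2C_5}>0.$$

This proves the claim.

*Step 4: contraction.* Since $0\preceq\eta\mathcal L\preceq I$, we have $\|(I-\eta\mathcal L)\Delta\|_F^2\le(1-\eta c_4)e^2$. Put $a=\eta c_4/4$. For small $b$,

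$$\|B+\eta E\widehat S-PB\|_F\le(1-2a)e+C(h^\alpha+be+e^2)\le(1-a)e+Ch^\alpha.$$

Because $\alpha\ge d/2$, we have $h^\alpha\le Cm^{-1/2}$. Lemma 2(c), with $A^\circ=PB$, finishes the proof. ∎

Now fix $b$ and $\delta'\le1/2$ as in Lemma 8. Let $B_0=\bar\beta,B_1,\dots,B_{T_3}$ be the iterates of (6), and put $\vartheta=(1+a)^{-1/2}\ge1-a/2$. At step $t$, the additive term in Lemma 8 equals $\epsilon_0\vartheta^t$, where $\epsilon_0=C/\sqrt{C_2}$.

Let $e_0=\delta+2\epsilon_0/a$. As long as the iterates stay within $\delta'$ of $\beta$, induction gives

$$\|QB_{t+1}\|_F\le\|B_{t+1}-PB_t\|_F\le e_0\vartheta^{t+1},\qquad\|B_{t+1}-B_t\|_F\le2e_0\vartheta^t.$$

Choose $\delta$ small and $C_2$ large, so that $\delta+2e_0/(1-\vartheta)\le\delta'$. Then the iterates do stay within $\delta'$ of $\beta$.

There are $T_3\le C\log n\le Cp$ steps, so their total failure probability is at most $C/p$. The Poisson batches request more than $n/4$ observations with probability at most $e^{-cn}$. Since the $m_t$ grow geometrically, the last one is at least $cn$. Hence $\vartheta^{T_3}\le C\sqrt{s\log p/n}$.

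The singular values of $B_{T_3}$ are at least $1/2$, so $\|Q\widehat\beta\|_F\le C\sqrt{s\log p/n}$. This proves (ii). By (2), for large $C_3$, every $|\widehat\beta_j|$ is within $\tau$ of $|\beta_j|$. This proves (iii). ∎

### E. Lower bounds

**Proof of Proposition 1.** A Gilbert–Varshamov packing gives at least $\exp(cs\log p)$ unit vectors $u$ with mutual distances at least $1/2$. Each has at most $s-d$ nonzero entries, all outside the first $d$ coordinates. Let

$$\beta_u=\big(\sqrt{1-\epsilon^2}\,e_1+\epsilon u,\ e_2,\dots,e_d\big),\qquad\epsilon^2=c's\log p/n,$$

where $e_j$ are the coordinate vectors. The projections satisfy $(P_u-P_{u'})e_1=\epsilon\sqrt{1-\epsilon^2}(u-u')$, so the subspaces are $c\epsilon$-separated. The divergences between the laws of the sample are at most $4nL\epsilon^2$. For small $c'$, Fano's inequality gives the result. ∎

**Proof of Theorem 3.** Under $\mathbb P_\beta$, draw $Z\sim\mu$ and $Y\sim K(\cdot\mid Z)$. Set $X=\beta Z+QX'$, where $X'\sim N(0,I_p)$ is independent of $(Z,Y)$. Then (1), (A1) and (A2) hold. If $\mu\le C\cdot N(0,I_d)$, the law of $X$ is at most $C\cdot N(0,I_p)$, and (A3) follows.

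*The prior.* Put $k=\lfloor s/d\rfloor$. Form $dk$ disjoint groups of $\lfloor p/(dk)\rfloor$ coordinates, and assign $k$ groups to each column of $\beta$. In each group, give one uniformly chosen coordinate the value $k^{-1/2}$.

For independent draws $\beta$ and $\beta'$, let $\xi$ count the groups in which they choose the same coordinate. Then $\|\beta^\top\beta'\|\le\xi/k$, and $\xi$ is binomial with mean $\nu\le2s^2/p\le1$. Its $i$th factorial moment is at most $\nu^i\le\nu$. Expanding powers in falling factorials gives $E\xi^j\le\nu j^j$.

*Hermite coefficients.* Let $h_{\mathbf a}$ be the orthonormal Hermite polynomials. Let $\mathbf h_j$ be the Hermite tensor of order $j$, normalized so that $\|\mathbf h_j\|_F^2=\sum_{|\mathbf a|=j}h_{\mathbf a}^2$. Put $\zeta_j(Y)=E\{\mathbf h_j(Z)\mid Y\}$. The identity

$$E_\beta\big(e^{w^\top X-|w|^2/2}\mid Y\big)=E\big(e^{w^\top\beta Z-|\beta^\top w|^2/2}\mid Y\big)$$

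shows that $E_\beta\{\mathbf h_j(X)\mid Y\}=\beta^{\otimes j}\zeta_j(Y)$.

We have $\zeta_0=1$, and blindness gives $\zeta_1=0$. Mehler's formula states that

$$\sum_jr^j\|\mathbf h_j(z)\|_F^2=(1-r^2)^{-d/2}\exp\{r|z|^2/(1+r)\},\qquad 0<r<1.$$

Integrating it against $\mu$ for small $r$ gives $E\|\zeta_j\|_F^2\le C^j$ for all $j\ge1$.

*The bound.* The vector $\mathbf Y$ of responses has the same law under both hypotheses and is independent of $\beta$. Expand $\Psi$ in Hermite polynomials of $(X_1,\dots,X_n)$. The Cauchy–Schwarz inequality gives $(E_1\Psi-E_0\Psi)^2\le\mathcal V\,\mathrm{Var}_0(\Psi)$, where

$$\mathcal V=\sum_{1\le|\mathbf a|\le D}E\{E_1(h_{\mathbf a}\mid\mathbf Y)\}^2=E_{\beta,\beta'}\sum_{1\le j_1+\dots+j_n\le D}\ \prod_{i=1}^nE\big\langle\zeta_{j_i},(\beta^\top\beta')^{\otimes j_i}\zeta_{j_i}\big\rangle.$$

A term vanishes if some $j_i=1$. A remaining tuple with sum $j$ has at most $j/2$ nonzero entries, so there are at most $2^jn^{j/2}$ such tuples. Therefore

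$$\mathcal V\le\sum_{j=2}^D(2C\sqrt n/k)^jE\xi^j\le\nu\sum_{j\ge2}(2CD\sqrt n/k)^j\le\nu/2\le s^2/p,$$

provided that $2CD\sqrt n/k\le1/2$. Since $k\ge s/(2d)$, this holds when $n\le c_\mu s^2/D^2$. ∎

### F. Properties of links

**Proof of Lemma 1.** (i) Suppose that $G(z)=G(z')\ne G(m)$, where $m=tz+(1-t)z'$ and $0<t<1$. Under

$$\mu=\tfrac12\{\delta_m+t\delta_z+(1-t)\delta_{z'}\},$$

we have $E\{Z\mid G(Z)\}=m$, while $G(Z)$ is not constant. This contradicts (3). A Jacobian of rank $d$ excludes level sets that contain a segment.

(ii) If $Y$ is independent of $X$ given $B^\top X$, then $G(Z)$ is a function of $B^\top X$, and hence so is $Z$. Since $X$ has a density, this forces $\mathcal S\subseteq\mathrm{span}(B)$. ∎

**Proof of Proposition 2.** In (a)–(c), suppose that $E(Z\mid Y)=m$ is constant under $\mu$.

(a) Let $\bar\ell(y)=\int\ell(y\mid z)\,d\mu(z)$, and let $\mu_y$ be the law of $Z$ given $Y=y$. This law has mean $m$. By Jensen's inequality,

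$$0\le\mathrm{KL}(\mu_y,\mu)=\int\log\frac{\ell(y\mid z)}{\bar\ell(y)}\,d\mu_y(z)\le\log\frac{\ell(y\mid m)}{\bar\ell(y)}.$$

So $\ell(\cdot\mid m)\ge\bar\ell$ almost everywhere. Both functions integrate to one, so equality holds. Thus $\mu_y=\mu$ for almost every $y$, which is independence.

(b) A monotone function of $Z$ that is uncorrelated with $Z$ is almost surely constant. Apply this to each coordinate of $G$.

(c) We have $0=\mathrm{Cov}(Z_1,Y)=\mathrm{Cov}\{Z_1,g_1(Z_1)\}$, so $Z_1=m_1$ almost surely. Then

$$0=\mathrm{Cov}\{Z_2,|Y-g_1(m_1)|\}=E|\varepsilon|\,\mathrm{Cov}\{Z_2,g_2(m_1,Z_2)\},$$

so $Z_2$ is constant as well.

(d) The maps $g$ and $G$ have the same level sets, which are convex by Lemma 1. By the intermediate value theorem, $g$ is monotone on every line. For $\inf g<u<\sup g$, the set $\{g<u\}$ is therefore open and convex with a convex complement, so it is a half-space. These half-spaces are nested, so they share a normal vector.

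(e) Let $z^0,\dots,z^d$ be the given points, let $u_0$ be their level, and let $m$ be their centroid. By the implicit function theorem there are $C^1$ charts $\chi_i$ on $[-\epsilon,\epsilon]\times[-\epsilon,\epsilon]^{d-1}$ with $\chi_i(0,0)=z^i$ and $g\{\chi_i(u,w)\}=u_0+u$.

Let $z^i(u)$ be the average of $\chi_i(u,w)$ over $w$. For small $\epsilon$, we can write $m=\sum_i\theta_i(u)z^i(u)$ with continuous probability weights $\theta_i(u)$. Draw $(u,w)$ uniformly, draw $i$ with probability $\theta_i(u)$, and set $Z=\chi_i(u,w)$. This law has bounded density and compact support. Under it, $E\{Z\mid g(Z)\}=m$ and $g(Z)$ is not constant, so it is blind. ∎

**Proof of Corollary 1.** The map $G$ is a fixed one-to-one linear image of the vector of class probabilities. The Arzelà–Ascoli theorem therefore gives relative compactness, with convergence of the derivatives of order at most $\alpha-1$. Log-concavity, the Lipschitz bounds and the singular value bound all pass to the limit. So the class is compact, and Proposition 2(a) shows that its links are faithful. ∎
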